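# Proximal Mediation Analysis with Unmeasured Baseline and Treatment-Induced Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional effects describe causal mechanisms when treatment affects a confounder of the mediator and the outcome. Zhang, Shan and Li (2026) identified these effects from two proxies when that confounder is unmeasured. They assumed that all baseline confounders are measured, and left open the case in which both kinds are unmeasured. We show that one additional binary baseline variable resolves this case, even when the baseline confounder is continuous. Identification rests on a sequence of bridge equations whose first member is theirs. In place of completeness, the new variable must satisfy a separation condition, which we show is necessary and sufficient. Under a restriction on treatment assignment, it may affect both the treatment and the outcome. We also derive a multiply robust estimating function and a debiased machine learning estimator.

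## 1 Introduction

Mediation analysis asks how much of a treatment's effect passes through a given intermediate variable. In observational data it meets two kinds of confounding. Baseline confounders must be held fixed when the treatment arms are compared. Treatment-induced confounders must not be, because they carry part of the effect. When both are unmeasured, a proxy collected after treatment reflects the two together. In a study of job training, for instance, later test scores reflect both the aptitude that led a person to enroll and the skills that the program taught.

Interventional effects are identified when all confounders are observed (VanderWeele et al., 2014; Díaz et al., 2021). Proximal causal inference (Miao et al., 2018; Cui et al., 2024) has relaxed this requirement for one kind of confounder at a time. Dukes et al. (2023) and Bai et al. (2026) allow unmeasured baseline confounding, but need treatment-induced confounders to be absent or observed. Zhang, Shan and Li (2026), henceforth ZSL, and Wu et al. (2026) allow unmeasured treatment-induced confounding, but need baseline confounders to be observed. ZSL pose the combination as an open problem. The longitudinal method of Ying et al. (2023) could be applied to it, at the cost of a second pair of proxies at baseline. The completeness condition on that pair excludes binary proxies once the baseline confounder has more than two values.

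A separate literature recovers latent variables from three measurements (Hu and Schennach, 2008; Allman et al., 2009; Kuroki and Pearl, 2014; Deaner, 2023; Guo et al., 2026). These results need the third measurement to distinguish all latent states. A baseline measurement cannot do so here, since it does not distinguish states that differ only in their post-treatment part. The closest idea to ours is the recursion of Mazaheri et al. (2025), which computes moments of the treatment effect across finitely many latent classes without recovering the whole mixture. We use a function-space version of that recursion to isolate the baseline part of a latent state.

Our contributions are as follows.

1. We identify interventional effects under both kinds of unmeasured confounding from the two proxies of ZSL and one bounded, possibly binary, baseline proxy. The identification theorems of ZSL are the special case with no unmeasured baseline confounder.
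2. We characterize exactly the binary baseline proxies for which identification holds. We also show that the baseline variable may be an ordinary confounder of treatment and outcome, or an instrument with a direct effect on the outcome.
3. We extend the influence function, multiple robustness and debiased machine learning estimator of ZSL to a sequence of functionals converging to the effect. The sequence reaches the effect in finitely many steps when the baseline confounder is categorical.

Section 2 treats identification and Section 3 treats estimation. Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the supplementary material that follows.

## 2 Nonparametric identification

### 2.1 Preliminaries

Let $A\in\{0,1\}$ be the treatment, $M$ the mediator and $Y$ the outcome. The baseline confounders are $X$ (measured) and $V$ (unmeasured). The treatment-induced confounders are $L$ (measured) and $U$ (unmeasured). Write
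$$S=(V,U),\qquad C=(A,L,M,X).$$

All variables take values in standard Borel spaces, and $E(Y^2)<\infty$. Densities of $M$ are taken with respect to a finite measure $dm$. The potential outcomes $Y(a,m)$ are jointly measurable, and independence statements refer to the whole process $Y(a,\cdot)$. Bridge functions are taken to be square-integrable, and the integrals in the estimand and identification formulas to converge absolutely.

**Assumption 1 (Consistency).** $M=M(A)$ and $Y=Y(A,M)$.

**Assumption 2 (Positivity).** Almost surely, $0<P(A=1\mid V,X)<1$ and $f(m\mid A,S,L,X)>0$ for all $m$.

**Assumption 3 (Latent conditional ignorability).** For $a=0,1$: (i) $Y(a,\cdot)\perp A\mid V,X$; (ii) $M(a)\perp A\mid V,X$; (iii) $Y(a,\cdot)\perp M\mid A,S,L,X$.

ZSL require (i) and (ii) given $X$ alone. Our target is the same as theirs. Fix $a,a'\in\{0,1\}$, let $G(a')$ be an independent draw from the law of $M(a')$ given $X$, and put
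$$\psi=\psi^{a,a'}=E\{Y(a,G(a'))\}=E\int\theta(m,X)\,g(m,X)\,dm. \tag{1}$$
Here $\theta(m,x)=E\{Y(a,m)\mid X=x\}$, and $g(\cdot,x)$ is the density of $M(a')$ given $X=x$. The interventional indirect effect is $\psi^{1,1}-\psi^{1,0}$, and the interventional direct effect is $\psi^{1,0}-\psi^{0,0}$.

### 2.2 Proximal identification

We observe $O=(X,B,A,L,Z,W,M,Y)$, where $Z$ and $W$ are proxies for $S$ and $B\in[0,1]$ is a baseline proxy. The main case is binary $B$. Define the latent score
$$\Lambda=E(B\mid V,X).$$

**Assumption 4 (Proxies).** (i) $Z\perp Y\mid S,C$; (ii) $W\perp(M,Z)\mid A,S,L,X$; (iii) $E(B\mid S,Z,W,C)=\Lambda$.

Parts (i) and (ii) are the conditions of ZSL with $S$ in place of $U$. Treatment may affect both $Z$ and $W$, $Z$ may affect $M$, and $W$ may affect $Y$. Part (iii) allows $B$ to affect $Y$.

**Assumption 5 (Completeness).** For square-integrable $\varphi(S,C)$: (i) $E(\varphi\mid Z,C)=0$ implies $\varphi=0$; (ii) $E(\varphi\mid W,C)=0$ implies $\varphi=0$.

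**Assumption 6 (Separation).** $A\perp V\mid\Lambda,X$.

Assumption 6 holds whenever $v\mapsto E(B\mid V=v,X=x)$ is one-to-one. For categorical $V$ this asks for distinct means, and for scalar $V$ strict monotonicity suffices. No completeness is required of $B$.

Let $\mu_m=E(Y\mid A=a,S,L,M=m,X)$, and define
$$\nu(m,\Lambda,X)=E(\mu_m\mid A=a,\Lambda,X),\qquad \kappa(m,\Lambda,X)=f(m\mid A=a',\Lambda,X).$$
Under Assumptions 1–3 and 6 it is enough to adjust for the score:
$$\theta(m,X)=E\{\nu(m,\Lambda,X)\mid X\},\qquad g(m,X)=E\{\kappa(m,\Lambda,X)\mid X\}. \tag{2}$$
The score is unobserved, so we work with moments. For $e=0,1$, let $F_e(d\lambda\mid x)=P(A=e,\Lambda\in d\lambda\mid X=x)$, and put
$$r_{e,k}(x)=\int\lambda^k\,dF_e,\qquad s_k(m,x)=\int\lambda^k\nu\,dF_a,\qquad t_k(m,x)=\int\lambda^k\kappa\,dF_{a'}. \tag{3}$$

**Theorem 1.** *Suppose there are functions $h_k(W,C)$ and $b_k(W,C)$, $k\ge0$, with $b_0=1$, such that for every $k\ge1$*
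$$\begin{aligned}
&E(Y-h_0\mid Z,C)=0,\qquad E(Bh_{k-1}-h_k\mid Z,C)=0\quad\text{on }\{A=a\},\\
&E(Bb_{k-1}-b_k\mid Z,C)=0.
\end{aligned}\tag{4}$$
*Under Assumptions 1–4 and 5(i), every solution satisfies $E(b_k\mid S,C)=\Lambda^k$ and, on $\{A=a\}$, $E(h_k\mid S,C)=\Lambda^kE(Y\mid S,C)$. Moreover,*
$$\begin{aligned}
r_{e,k}(X)&=E\{\mathbb 1(A=e)\,b_k\mid X\},\\
s_k(m,X)&=E\{\mathbb 1(A=a)\,h_k(W,a,L,m,X)\mid X\},\\
t_k(m,X)&=E\{\mathbb 1(A=a')\,b_k\mid M=m,X\}\,f(m\mid X).
\end{aligned}\tag{5}$$
*These moments determine $F_0,F_1,\nu$ and $\kappa$. If Assumption 6 also holds, then $\psi$ is identified by (1) and (2).*

The first equation in (4) is the outcome bridge equation of ZSL. If $V$ is constant, take $B=0$ and $h_k=b_k=0$ for $k\ge1$; Theorem 1 then reduces to their Theorem 1.

In general, each further equation multiplies the latent conditional mean by $\Lambda$. A single binary observation thus gives access to every power of $\Lambda$, although $B^k=B$. Because $\Lambda$ is the same function of $(V,X)$ in both arms, it also matches treated and untreated units. The law of $U$ is never recovered.

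The effect has an explicit expression. For $K\ge1$, let $H_e=(r_{e,j+k})_{0\le j,k<K}$. Let $r$, $s$ and $t$ be the vectors with entries $r_{0,k}+r_{1,k}$, $s_k$ and $t_k$ for $0\le k<K$. With $H_e^+$ the Moore–Penrose inverse, put
$$\theta_K=r^{\mathsf T}H_a^+s,\qquad g_K=r^{\mathsf T}H_{a'}^+t,\qquad \psi_K=E\int\theta_K(m,X)\,g_K(m,X)\,dm. \tag{6}$$
Then $\psi_1$ is the identification formula of ZSL. Let $\omega_e=1/P(A=e\mid\Lambda,X)$. Let $d_{K,e}(\varphi)$ be the distance in $L_2\{F_e(\cdot\mid x)\}$ from $\varphi$ to the polynomials in $\lambda$ of degree less than $K$.

**Corollary 1.** *Under all the conditions of Theorem 1, suppose that $\omega_0,\omega_1,\nu$ and $\kappa$ are bounded. Then*
$$|\theta_K-\theta|\le d_{K,a}(\omega_a)\,d_{K,a}(\nu),\qquad |g_K-g|\le d_{K,a'}(\omega_{a'})\,d_{K,a'}(\kappa),$$
*and $\psi_K\to\psi$. Equality $\psi_K=\psi$ holds in each of the following cases:*

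*(i) $\Lambda$ takes at most $K$ values given $X$;*

*(ii) $\omega_0$ and $\omega_1$ are polynomials in $\Lambda$ of degree less than $K$;*

*(iii) $\nu$ and $\kappa$ are polynomials in $\Lambda$ of degree less than $K$.*

The next result exchanges the roles of the two proxies. For constant $V$ it reduces to Theorem 2 of ZSL.

**Theorem 2.** *Suppose that $\mathbb 1(A=a)/f(M\mid A,S,L,X)$ is square-integrable. Suppose there are functions $q_k(Z,C)$ and $c_k(Z,C)$, $k\ge0$, with $c_0=1$, such that for every $k\ge1$*
$$\begin{aligned}
&E(q_0\mid W,C)=1/f(M\mid W,A,L,X),\qquad E(Bq_{k-1}-q_k\mid W,C)=0\quad\text{on }\{A=a\},\\
&E(Bc_{k-1}-c_k\mid W,C)=0.
\end{aligned}\tag{7}$$
*Under Assumptions 1–4 and 5(ii), the formulas for $r_{e,k}$ and $t_k$ in (5) hold with $c_k$ in place of $b_k$, and*
$$s_k(m,X)=E\{\mathbb 1(A=a)\,q_kY\mid M=m,X\}\,f(m\mid X).$$
*If Assumption 5(i) also holds and $h_0$ exists, the conditions involving $q_k$ and $1/f$ can be dropped, and*
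$$s_k(m,X)=E\{\mathbb 1(A=a)\,c_k\,h_0(W,a,L,m,X)\mid X\}.$$
*In either case $\psi$ is identified under Assumption 6.*

We call $h,b,q,c$ the four bridge sequences, and set $h_k=q_k=0$ off $\{A=a\}$.

**Remark 1.** By Lemma S1, any functions with the latent conditional means in Theorem 1 solve (4). Section 4 uses this to verify existence. If $\Lambda$ takes at most $K$ values given $X$, only the members with $k<K$ need be assumed. Indeed, each higher power of $\Lambda$ is then a linear combination of the first $K$ powers, with bounded coefficients depending on $X$, and the same combination of bridge functions gives the required solution.

**Remark 2.** If $V$ is a function of $(\Lambda,X)$, we also identify the effect in which $G(a')$ is drawn given $(V,X)$. It equals $E\int\nu\kappa\,dm$.

### 2.3 Necessity of separation

The following theorem characterizes the binary baseline proxies that suffice.

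**Theorem 3.** *Let $X$ and $L$ be empty, and fix any law of $(V,B)$ with $B$ binary. Let $\mathcal P$ be the class of causal models with this law that satisfy Assumptions 1–5 and admit all four bridge sequences for $a=0,1$. The interventional effects are identified throughout $\mathcal P$ if and only if $V$ is almost surely a function of $\Lambda$.*

*If it is not, $\mathcal P$ contains two models with the same observed law in which $Z$ and $W$ both record $S$ without error. Both interventional effects are zero in one model, and both are positive in the other.*

Taking $B$ constant shows that even perfect post-treatment proxies cannot replace the baseline variable under these assumptions.

### 2.4 A baseline variable that affects treatment

Assumption 4(iii) excludes an effect of $B$ on $A$. We now allow $B$ to be a measured confounder of treatment and outcome. Its mean then differs between the arms, so write $\Lambda_e=P(B=1\mid A=e,V,X)$. We continue to exclude $B$ from $C$.

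**Theorem 4.** *Let $B$ be binary, with*
$$B\perp(U,L,Z,W,M)\mid A,V,X\qquad\text{and}\qquad A\perp V\mid\Lambda_0,X.$$
*Suppose that Assumptions 1–3, 4(i), 4(ii) and 5(i) hold, and that $h_0$ exists, all with $(B,X)$ in place of $X$. Suppose that Assumption 5(ii) holds and that the sequence $c_k$ in (7) exists. Then $\psi$ is identified under either of the following conditions.*

*(i) Given $X$, the score $\Lambda_0$ takes finitely many values, and $\Lambda_1$ is an unknown strictly increasing function of $\Lambda_0$.*

*(ii) Given $X$, $\operatorname{logit}\Lambda_0$ is bounded, and for unknown functions $\delta$ and $\phi$,*
$$\operatorname{logit}P(A=1\mid B,V,X)=\delta(X)B+\phi(V,X). \tag{8}$$

Matching arms by order, as in (i), is related to the rank invariance condition of Deaner (2023).

**Corollary 2.** *Suppose that $B\perp V\mid X$, that $0<P(B=1\mid X)<1$, and that (8) holds with $\delta(X)\ne0$. Then the condition $A\perp V\mid\Lambda_0,X$ and the boundedness in (ii) hold automatically.*

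An instrument satisfying (8) can therefore take the place of the baseline proxy, whatever the dimension of $V$. It may have a direct effect on the outcome.

## 3 Estimation

### 3.1 Semiparametric theory

We return to the setting of Section 2.2 and fix $K$. Let $\mathcal M_K$ be the set of observed laws at which:

- $f(m\mid W,A,L,X)>0$;
- $h_k,q_k$ exist for $k<K$, and $b_k,c_k$ exist for $k\le2K-2$;
- $H_0$ and $H_1$ are invertible.

On $\mathcal M_K$ we define $\psi_K$ by (5) and (6). Put
$$\alpha_e=H_e^{-1}r,\quad \beta=H_a^{-1}s,\quad \zeta=H_{a'}^{-1}t,\quad \bar\beta=\int\beta\,g_K\,dm,\quad \bar\zeta=\int\zeta\,\theta_K\,dm.$$
For sequences $u_j(W,C)$ and $v_j(Z,C)$ and a response $R$, let
$$J_k(R;u,v)=v_k(R-u_0)+\sum_{j=1}^kv_{k-j}(Bu_{j-1}-u_j).$$
Define
$$I_k=b_k+J_k(1;b,c),\qquad \Gamma_k=\int h_k(W,a,L,m,X)\,g_K(m,X)\,dm+g_K(M,X)\,J_k(Y;h,q).$$
The variable $I_k$ is an observable substitute for $\Lambda^k$. For example, $I_0=1$, $I_1=B$ and $I_2=Bb_1+Bc_1-b_1c_1$.

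Let $I=(I_k)_{k<K}$, $\Gamma=(\Gamma_k)_{k<K}$ and $\mathcal I=(I_{j+k})_{j,k<K}$. With nuisance functions $\Delta=(h,q,b,c,\alpha_a,\alpha_{a'},\beta,\zeta,\theta_K,g_K)$, set
$$\begin{aligned}
N(O;\Delta)={}&\mathbb 1(A=a)\,\alpha_a^{\mathsf T}(\Gamma-\mathcal I\bar\beta)+\mathbb 1(A=a')\,\alpha_{a'}^{\mathsf T}\{I\,\theta_K(M,X)-\mathcal I\bar\zeta\}\\
&+I^{\mathsf T}(\bar\beta+\bar\zeta)-\int\theta_Kg_K\,dm.
\end{aligned}\tag{9}$$

**Assumption 7 (Regularity).** The bridge functions appearing in (9), $E(Y^2\mid C)$, $H_0^{-1}$ and $H_1^{-1}$ are bounded. The density $f(m\mid W,A,L,X)$ is bounded above and away from zero.

**Theorem 5.** *Consider a law in $\mathcal M_K$ satisfying Assumption 7, at which the operator $\mathcal Su=E(u\mid Z,C)$ from $L_2(W,C)$ to $L_2(Z,C)$ is bijective. At this law, the efficient influence function of $\psi_K$ in $\mathcal M_K$ is $N(O;\Delta)-\psi_K$.*

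For $K=1$ this is the influence function of ZSL. Bijectivity corresponds to their surjectivity and uniqueness conditions, and it is used only for the efficiency statement.

### 3.2 Multiply robust estimation

Let $\tilde\Delta$ be a bounded working value with $\tilde b_0=\tilde c_0=1$. Its components may be specified separately. A dot denotes an error, as in $\dot h=\tilde h-h$ and $\dot g=\tilde g_K-g_K$. In $N(O;\tilde\Delta)$, let $\rho_k$ be the coefficient of $J_k(Y;\tilde h,\tilde q)$ and $w_k$ the coefficient of $\tilde I_k$. Both are bounded functions of $(A,M,X)$.

**Theorem 6.** *At any law in $\mathcal M_K$ for which the functions in (5) and the matrices $H_e^{-1}$ are bounded,*
$$\begin{aligned}
E\{N(O;\tilde\Delta)\}-\psi_K={}&\sum_{k<K}E\{\rho_kJ_k(0;\dot h,\dot q)\}+\sum_{k\le2K-2}E\{w_kJ_k(0;\dot b,\dot c)\}\\
&-E\int\big(\dot\theta\dot g+\tilde g_K\,\dot\alpha_a^{\mathsf T}H_a\dot\beta+\tilde\theta_K\,\dot\alpha_{a'}^{\mathsf T}H_{a'}\dot\zeta\big)\,dm.
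\end{aligned}\tag{10}$$
*Hence $N(O;\tilde\Delta)$ is unbiased if at least one member is correct in each of the pairs*
$$(h,q),\qquad(b,c),\qquad(\theta_K,g_K),\qquad(\alpha_a,\beta),\qquad(\alpha_{a'},\zeta).$$

For $K=1$ we have $\beta=\theta_1$, $\zeta=g_1=f(m\mid a',x)$ and $\alpha_e=1/f(e\mid x)$. The pair $(b,c)$ is then known, and each of the four models in Theorem 4 of ZSL meets the condition.

### 3.3 Debiased machine learning

The equations in (4) and (7) can be fitted in order, for example by the minimax method of Ghassami et al. (2022). The remaining nuisance functions are then obtained by estimating (5). Following Chernozhukov et al. (2018), split $n$ independent observations into a fixed number of folds of proportional size. Let $\hat\psi$ be the average of $N(O_i;\hat\Delta)$, with $\hat\Delta$ fitted without the fold containing $i$.

Norms are $L_2$ norms, maximized over components. Functions of $(m,X)$ are integrated against $dm\,dP$. With $\dot v_{-1}=0$, put
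$$\|\dot v\|_{\mathrm{res}}=\max_j\|E(B\dot v_{j-1}-\dot v_j\mid W,C)\|.$$

**Theorem 7.** *Consider a law in $\mathcal M_K$ satisfying Assumption 7. Suppose that in each fold $\hat\Delta$ is bounded by a constant, has $\hat b_0=\hat c_0=1$, and converges to $\Delta$ in norm in probability. Suppose also that its errors satisfy*
$$\|\dot h\|\,\|\dot q\|_{\mathrm{res}}+\|\dot b\|\,\|\dot c\|_{\mathrm{res}}+\|\dot\theta\|\,\|\dot g\|+\|\dot\alpha_a\|\,\|\dot\beta\|+\|\dot\alpha_{a'}\|\,\|\dot\zeta\|=o_p(n^{-1/2}).$$
*Then*
$$\hat\psi-\psi_K=\frac1n\sum_{i=1}^n\{N(O_i;\Delta)-\psi_K\}+o_p(n^{-1/2}).$$
*In particular, $n^{1/2}(\hat\psi-\psi_K)$ is asymptotically normal with variance $\operatorname{var}N(O;\Delta)$, which the sample variance of the $N(O_i;\hat\Delta)$ estimates consistently.*

Errors of order $o_p(n^{-1/4})$ suffice. In cases (i)–(iii) of Corollary 1, the theorem gives root-$n$ inference for $\psi$ itself.

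## 4 Illustration

The following two examples are exact calculations, with $X$ and $L$ empty.

**Binary confounders.** Let $V\sim\mathrm{Bernoulli}(1/2)$ and $\Lambda=(1+2V)/4$. Given $V$, draw $B$ and $A$ independently from $\mathrm{Bernoulli}(\Lambda)$. Let
$$U\sim\mathrm{Bernoulli}\{(1+2A)/4\},\qquad M\sim\mathrm{Bernoulli}\{(1+V+U)/4\},$$
and let $Y$ be $M+V+U$ plus independent mean-zero noise. Let $Z$ and $W$ be independent misclassified copies of $S$ with invertible transition matrices. All assumptions of Theorems 1 and 2 hold.

The indirect effect is $1/8$ and the direct effect is $1/2$. The formula $\psi_1$ gives $1/4$ and $1$, doubling both. For $K=2$ and $a=1$,
$$H_1=\begin{pmatrix}1/2&5/16\\5/16&7/32\end{pmatrix},\qquad r=\begin{pmatrix}1\\1/2\end{pmatrix},\qquad s=\begin{pmatrix}m/2+3/4\\5m/16+33/64\end{pmatrix}.$$
Thus $\theta_2(m)=m+5/4=E\{Y(1,m)\}$, whereas $\theta_1(m)=m+3/2$.

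**Continuous confounders.** Let $V$ be real, $S\in\mathbb R^d$ and $P(B=1\mid V)=\operatorname{expit}(V)$. Let $Z$ and $W$ equal $S$ plus noise, with all noise coordinates Laplace of scale $\sigma$ and independent of each other and of $(S,C,B,Y)$. Suppose that Assumptions 1–3 and 4(iii) hold. Suppose that $\mu_m$ and $1/f(m\mid a,S)$ have uniformly bounded derivatives in $S$ of orders $0$ to $2d$.

Assumption 5 holds because the Laplace characteristic function has no zeros. Assumption 6 holds because expit is one-to-one. The Laplace density is the Green function of $1-\sigma^2\partial^2$, so $\mathcal D=\prod_i(1-\sigma^2\partial_i^2)$ inverts convolution with the noise. Hence
$$h_k=\mathcal D(\Lambda^k\mu_M)(W),\quad b_k=\mathcal D(\Lambda^k)(W),\quad q_k=\mathcal D\{\Lambda^k/f(M\mid a,\cdot)\}(Z),\quad c_k=\mathcal D(\Lambda^k)(Z)$$
are bounded solutions of (4) and (7). One binary proxy therefore identifies the effects under a continuous baseline confounder, with no parametric model for the treatment, mediator or outcome.

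## 5 Discussion

One binary baseline variable is enough to separate unmeasured baseline confounding from unmeasured treatment-induced confounding. This comes at a price. The proxies $Z$ and $W$ must be informative about both confounders, and a continuous score requires infinitely many solvable bridge equations. Our assumptions and those of Ying et al. (2023) are therefore not nested.

The estimation theory is less complete than the identification theory. For continuous $V$ outside cases (i)–(iii) of Corollary 1, we obtain inference for $\psi_K$ and a bound on its approximation error, but no rate for $\psi$. The nuisance rates in Theorem 7 are assumed, and errors can accumulate along a bridge sequence. Theorem 5 concerns the model defined by the bridge equations; the latent assumptions may impose further restrictions that allow a smaller variance. Estimation under Theorem 4, extension to time-varying treatments and a numerical study remain to be done.

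## Supplementary material

### S1 A preliminary lemma

For square-integrable $u(W,C)$ and $v(Z,C)$, write $\bar u=E(u\mid S,C)$ and $\bar v=E(v\mid S,C)$.

**Lemma S1.** *Under Assumptions 4(ii) and 4(iii),*
$$\begin{aligned}
E(u\mid S,Z,C)&=\bar u,&\qquad E(Bu\mid S,Z,C)&=\Lambda\bar u,\\
E(v\mid S,W,C)&=\bar v,&\qquad E(Bv\mid S,W,C)&=\Lambda\bar v.
\end{aligned}$$

*Proof.* Assumption 4(ii) implies $W\perp Z\mid S,C$, which gives the two identities on the left. For those on the right, first condition on $(S,Z,W,C)$, which replaces $B$ by $\Lambda$. Then use the fact that $\Lambda$ is a function of $(S,C)$. ∎

### S2 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of (2).* Assumptions 3(i) and 6 give
$$P\{A=1\mid Y(a,\cdot),V,X\}=P(A=1\mid\Lambda,X).$$
Hence $Y(a,\cdot)\perp A\mid\Lambda,X$, and in the same way $M(a')\perp A\mid\Lambda,X$. Assumptions 1, 2 and 3(iii) give $E\{Y(a,m)\mid A=a,S,L,X\}=\mu_m$ for almost every $m$. Therefore $E\{Y(a,m)\mid\Lambda,X\}=\nu$, and $M(a')$ has density $\kappa$ given $(\Lambda,X)$. Averaging over $\Lambda$ proves (2). ∎

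*Proof of Theorem 1.* On $\{A=a\}$, Assumption 4(i) and Lemma S1 turn (4) into
$$E\{E(Y\mid S,C)-\bar h_0\mid Z,C\}=0,\qquad E(\Lambda\bar h_{k-1}-\bar h_k\mid Z,C)=0.$$
The functions inside these expectations are square-integrable functions of $(S,C)$. By Assumption 5(i) they vanish, so $\bar h_k=\Lambda^kE(Y\mid S,C)$ by induction. The same argument in both arms gives $\bar b_k=\Lambda^k$. It follows that $E(b_k\mid C)=E(\Lambda^k\mid C)$, which proves the formulas for $r_{e,k}$ and $t_k$.

By Assumption 4(ii), the law of $W$ given $(S,C)$ does not depend on $M$. By Assumption 2, an identity that holds almost surely at $m=M$ holds for almost every $m$. Thus
$$E\{h_k(W,a,L,m,X)\mid A=a,S,L,X\}=\Lambda^k\mu_m. \tag{S1}$$
Multiplying by $\mathbb 1(A=a)$ and conditioning on $X$ gives the formula for $s_k$.

For almost every $(m,x)$, the sequences in (3) are the moments of the finite signed measures $F_e$, $\nu F_a$ and $\kappa F_{a'}$ on $[0,1]$. Polynomials are uniformly dense in $C[0,1]$, so the moments determine these measures. Their Radon–Nikodym derivatives determine $\nu$ and $\kappa$, almost everywhere under $F_a$ and $F_{a'}$ respectively. By Assumption 2, each $F_e$ has the same null sets as $F=F_0+F_1$, the law of $\Lambda$ given $X$. So $\int\nu\,dF$ and $\int\kappa\,dF$ are determined. Under Assumption 6 they equal $\theta$ and $g$ by (2). ∎

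*Proof of Corollary 1.* Fix $(m,x)$ and work in $L_2(F_a)$. Let $p=(1,\lambda,\dots,\lambda^{K-1})^{\mathsf T}$, and let $\Pi$ be the orthogonal projection onto the span of its entries. Since $dF=\omega_a\,dF_a$, we have $r=\langle p,\omega_a\rangle$, $s=\langle p,\nu\rangle$ and $\theta=\langle\omega_a,\nu\rangle$. Also $H_a$ is the Gram matrix of $p$. Hence $\theta_K=\langle\Pi\omega_a,\Pi\nu\rangle$, and
$$\theta-\theta_K=\langle\omega_a-\Pi\omega_a,\ \nu-\Pi\nu\rangle.$$
The Cauchy–Schwarz inequality gives the first bound, and the second follows in the same way.

The distances tend to zero because polynomials are dense in $L_2(F_e)$. Projections are contractions, so $\theta_K$ and $g_K$ are bounded uniformly in $K$. Dominated convergence gives $\psi_K\to\psi$. In cases (ii) and (iii), one factor in each bound vanishes. In case (i) all factors vanish, by polynomial interpolation. ∎

*Proof of Theorem 2.* Since $W\perp M\mid A,S,L,X$, Bayes' rule gives
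$$E\{1/f(M\mid A,S,L,X)\mid W,C\}=1/f(M\mid W,A,L,X).$$
Lemma S1, Assumption 5(ii) and induction then give $\bar c_k=\Lambda^k$ and, on $\{A=a\}$, $\bar q_k=\Lambda^k/f(M\mid A,S,L,X)$. The first identity yields the formulas for $r_{e,k}$ and $t_k$.

For bounded $\varphi(M,X)$, Assumption 4(i) gives
$$E\{\mathbb 1(A=a)\,\varphi\,q_kY\}=E\{\mathbb 1(A=a)\,\varphi\,\bar q_k\,\mu_M\}=E\int\varphi(m,X)\,s_k(m,X)\,dm.$$
This proves the first formula for $s_k$. For the second, conditioning on $(S,W,C)$ replaces $c_k$ by $\Lambda^k$, and (S1) applies to $h_0$. Identification follows from the last paragraph of the proof of Theorem 1. ∎

### S3 Proof of Theorem 3

If $V$ is a function of $\Lambda$, Assumption 6 holds and Theorem 1 applies.

Otherwise the conditional law of $V$ given $\Lambda$ is nondegenerate with positive probability. The Borel sets are countably generated, so there is a set $D$ for which
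$$\xi(V)=\mathbb 1(V\in D)-P(V\in D\mid\Lambda)$$
has variance $\sigma^2>0$. Note that $|\xi|\le1$ and $E(\xi\mid\Lambda)=0$.

Draw $\Lambda$ from its law, and draw $V_1,V_2$ independently from the law of $V$ given $\Lambda$. Each of $V_1$ and $V_2$ determines $\Lambda$. Given $(V_1,V_2)$, let $B$, $A$ and $M$ be independent Bernoulli variables with means
$$\Lambda,\qquad \tfrac12+\tfrac14\xi(V_1),\qquad \tfrac12+\tfrac14\xi(V_1).$$
Put $Y=M+\xi(V_1)$ and $Z=W=(V_1,V_2)$. Two causal models generate this law.

*First model.* Take $V=V_1$, $U=V_2$, $M(a)=M$ and $Y(a,m)=m+\xi(V)$. Both effects are zero.

*Second model.* Take $V=V_2$ and $B\sim\mathrm{Bernoulli}(\Lambda)$, and let $A$ be an independent fair coin. Given $V$, and independently of $(A,B)$, draw $U(a)$ from
$$\{1+(2a-1)\xi(u)/2\}\,P(V_1\in du\mid\Lambda).$$
Put $U=U(A)$ and $Z=W=(U,V)$. With $\eta$ an independent uniform variable on $[0,1]$, let
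$$M(a)=\mathbb 1[\eta\le\tfrac12+\tfrac14\xi\{U(a)\}],\qquad Y(a,m)=m+\xi\{U(a)\}.$$
Then
$$P(A=a,U\in du\mid V,B)=\{\tfrac12+\tfrac14(2a-1)\xi(u)\}\,P(V_1\in du\mid\Lambda).$$
So $U$ plays the part of $V_1$, and the observed law is the same as before. Since $E[\xi\{U(a)\}]=(2a-1)\sigma^2/2$, the direct effect is $\sigma^2$ and the indirect effect is $\sigma^2/4$.

In both models $(V,B)$ has the prescribed law, and Assumptions 1–3 and 4(iii) hold by construction. Each proxy determines $S$ and is determined by it, so the rest of Assumptions 4 and 5 holds. For the same reason, the bounded latent functions $\Lambda^kE(Y\mid S,C)$, $\Lambda^k$ and $\Lambda^k/f(M\mid A,S)$ serve as their own bridge functions. ∎

### S4 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* The exclusion condition gives $E(B\mid S,Z,W,C)=\Lambda_A$. It also shows that Assumption 4(ii) holds without conditioning on $B$. So Lemma S1 holds with $\Lambda_A$ in place of $\Lambda$. As in Theorem 2, $\bar c_k=\Lambda_A^k$, and hence
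$$E(c_k\mid W,C)=E(\Lambda_A^k\mid W,C)\qquad\text{for all }k.$$
These moments determine the law of $(\Lambda_A,W,C)$. Since $P(B=1\mid\Lambda_A,W,C)=\Lambda_A$, they determine the law of $(\Lambda_A,B,W,C)$.

We next match the arms. Under either condition, $\Lambda_1=T_X(\Lambda_0)$ for a strictly increasing map $T_X$. Under (8), symmetry of the odds ratio gives $\operatorname{logit}\Lambda_1=\operatorname{logit}\Lambda_0+\delta(X)$. By positivity, the laws of $V$ given $(A=0,X)$ and given $(A=1,X)$ have the same null sets.

Under (i), $T_X$ therefore sends the $j$th smallest atom of $\Lambda_A$ in arm 0 to the $j$th smallest atom in arm 1. Under (ii), $\delta(X)$ is the essential infimum of $\operatorname{logit}\Lambda_A$ in arm 1 minus that in arm 0, both given $X$. In either case $T_X$ is determined on the support. Since $\Lambda_0=\Lambda_A$ in arm 0 and $\Lambda_0=T_X^{-1}(\Lambda_A)$ in arm 1, the law of $(\Lambda_0,B,W,C)$ is determined.

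Both $P(A=1\mid V,X)$ and $P(B=1\mid A,V,X)$ depend on $V$ only through $\Lambda_0$. Hence $A\perp V\mid B,\Lambda_0,X$. Repeat the proof of (2), and that of (S1) for $k=0$, with $(B,X)$ in place of $X$. This gives
$$E\{Y(a,m)\mid B,\Lambda_0,X\}=E\{h_0(W,a,L,m,X,B)\mid A=a,B,\Lambda_0,X\}.$$
It also shows that $M(a')$ has density $f(m\mid A=a',B,\Lambda_0,X)$ given $(B,\Lambda_0,X)$. Both expressions are determined by the law just recovered. Averaging them over $(B,\Lambda_0)$ given $X$ yields $\theta$ and $g$. ∎

*Proof of Corollary 2.* With $\pi=P(B=1\mid X)$, Bayes' rule gives
$$\frac{\Lambda_0}{1-\Lambda_0}=\frac{\pi}{1-\pi}\cdot\frac{1+e^{\phi}}{1+e^{\phi+\delta}}.$$
The last factor lies between $1$ and $e^{-\delta}$, so $\operatorname{logit}\Lambda_0$ is bounded given $X$. This factor is strictly monotone in $\phi$ when $\delta\ne0$. Hence $\phi$, and with it $P(A=1\mid V,X)$, is a function of $(\Lambda_0,X)$. ∎

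### S5 Proofs of Theorems 5–7

We begin with Theorem 6, on which the other two depend.

*Proof of Theorem 6.* By linearity in each sequence and then reindexing,
$$J_k(R;\tilde u,\tilde v)=J_k(R;u,\tilde v)+J_k(0;\dot u,v)+J_k(0;\dot u,\dot v),$$
$$J_k(0;u,v)=\sum_{j=0}^ku_j(Bv_{k-j-1}-v_{k-j}),\qquad v_{-1}=0. \tag{S2}$$
Take $(R,u,v)=(1,b,c)$, or $(Y,h,q)$ on $\{A=a\}$. By (4), $J_k(R;u,\tilde v)$ has mean zero given $(Z,C)$. By (7) and (S2),
$$E\{J_k(0;\dot u,v)\mid W,C\}=-\dot u_k\,E(v_0\mid W,C).$$
For $v=c$ this equals $-\dot b_k$. For $v=q$ it equals $-\dot h_k/f(M\mid W,A,L,X)$; multiplying by $\tilde g_K(M,X)$ and averaging over $M$ then gives $-\int\dot h_k\tilde g_K\,dm$. The terms linear in the errors therefore cancel, and
$$E(\tilde I_k\mid C)=E(b_k\mid C)+E\{J_k(0;\dot b,\dot c)\mid C\},$$
$$E\{\mathbb 1(A=a)\tilde\Gamma_k\mid X\}=\int s_k\tilde g_K\,dm+E\{\mathbb 1(A=a)\,\tilde g_K(M,X)\,J_k(0;\dot h,\dot q)\mid X\}.$$
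Taking $\dot c=\dot q=0$, and $\tilde b,\tilde h$ to be other solutions of (4), also shows that (5) does not depend on the solutions chosen.

Substitute these identities into (9). The terms in $J_k$ give the two sums in (10). What remains is
$$E\int\Big[\tilde g_K\{\tilde\alpha_a^{\mathsf T}(s-H_a\tilde\beta)+r^{\mathsf T}\tilde\beta\}+\tilde\theta_K\{\tilde\alpha_{a'}^{\mathsf T}(t-H_{a'}\tilde\zeta)+r^{\mathsf T}\tilde\zeta\}-\tilde\theta_K\tilde g_K\Big]dm.$$
Since $s=H_a\beta$ and $r=H_a\alpha_a$, the first expression in braces equals $\theta_K-\dot\alpha_a^{\mathsf T}H_a\dot\beta$. Similarly, the second equals $g_K-\dot\alpha_{a'}^{\mathsf T}H_{a'}\dot\zeta$. Finally,
$$\tilde g_K\theta_K+\tilde\theta_Kg_K-\tilde\theta_K\tilde g_K=\theta_Kg_K-\dot\theta\dot g,$$
which proves (10). ∎

*Proof of Theorem 5.* Let $\ell(O)$ be bounded with mean zero, and let $dP_\epsilon=(1+\epsilon\ell)\,dP$. Write $\|u\|_*=\|E(u^2\mid C)^{1/2}\|_\infty$. By the open mapping theorem, $\mathcal S$ and its adjoint $v\mapsto E(v\mid W,C)$ have bounded inverses. These inverses commute with multiplication by indicators of events in $\sigma(C)$, so they are also bounded for $\|\cdot\|_*$.

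Under $P_\epsilon$, each equation in (4) and (7) becomes the corresponding equation under $P$ with the factor $1+\epsilon\ell$ inside the expectation. The right side of the equation for $q_0$ becomes
$$E(1+\epsilon\ell\mid W,A,L,X)\big/f(M\mid W,A,L,X).$$
The operators and the initial right sides thus change by $O(\epsilon)$ for $\|\cdot\|_*$. A Neumann series and induction on $k$ show that, for small $\epsilon$, all required bridge functions exist and change by $O(\epsilon)$ in this norm.

It follows that $r_{e,k}$ and $t_k$ change by $O(\epsilon)$ uniformly. So does $s_k$, because
$$s_k(m,X)=E\{\mathbb 1(A=a)\,h_k/f(M\mid W,A,L,X)\mid M=m,X\}\,f(m\mid X).$$
Hence $P_\epsilon\in\mathcal M_K$, and the remaining nuisance functions change by $O(\epsilon)$ uniformly.

Apply Theorem 6 at $P_\epsilon$, with the value of $\Delta$ at $P$ as the working value. This gives
$$\psi_K(P_\epsilon)=E_\epsilon\{N(O;\Delta)\}+O(\epsilon^2)=\psi_K(P)+\epsilon\,E\{N(O;\Delta)\,\ell\}+O(\epsilon^2).$$
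The scores $\ell$ are dense among mean-zero square-integrable functions, so the tangent space is unrestricted. The square-integrable gradient $N(O;\Delta)-\psi_K$ is therefore the efficient one. ∎

*Proof of Theorem 7.* Condition on the training data for one fold. For bounded $\varphi(C)$, identity (S2) and the Cauchy–Schwarz inequality give
$$|E\{\varphi\,J_k(0;\dot u,\dot v)\}|\le(k+1)\,\|\varphi\|_\infty\,\|\dot u\|\,\|\dot v\|_{\mathrm{res}}.$$
By (10) and the rate condition, the conditional bias is $o_p(n^{-1/2})$.

Next, $N$ is a polynomial in $B$, the bounded nuisance values and their integrals over $m$, and it is affine in $Y$. By the density bounds in Assumption 7, $L_2$ errors at the observed $M$ and $L_2$ errors integrated over $m$ are comparable. For any bounded error $\dot f$ and any $c>0$,
$$E(\dot f^2Y^2)\le c^2\|\dot f\|^2+\|\dot f\|_\infty^2\,E\{Y^2\mathbb 1(|Y|>c)\}.$$
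These facts give $\|N(\cdot;\hat\Delta)-N(\cdot;\Delta)\|=o_p(1)$. By Chebyshev's inequality, the centered fold average of this difference is $o_p(n^{-1/2})$. Summing over folds gives the expansion, and the central limit theorem gives asymptotic normality. The same $L_2$ convergence, with the law of large numbers, gives consistency of the sample variance. ∎

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Bai, Y., Wu, S., Sun, B. and Cui, Y. (2026). Proximal path-specific inference. arXiv:2605.09462.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119, 1348–1359.

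Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Díaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108, 627–641.

Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Proximal mediation analysis. *Biometrika* 110, 973–987.

Ghassami, A., Ying, A., Shpitser, I. and Tchetgen Tchetgen, E. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. *Proceedings of AISTATS*.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101, 423–437.

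Mazaheri, B., Squires, C. and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology* 25, 300–306.

Wu, S., Bai, Y. and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.

Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. (2023). Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society, Series B* 85, 684–704.

Zhang, X., Shan, J. and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.
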